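# Prescribing the Accuracies of Attribute Groupings

Claude

*Autonomous unpublished manuscript*

## Abstract

Attribute interactions can be sought by permuting groups of attributes within each class, retraining a classifier and recording its accuracy. The ASTRID method searches the groupings on the assumption that this accuracy behaves monotonically. We ask which functions of the grouping can occur as the large-sample accuracy of a consistent learner. With two classes and $m$ attributes, every ranking of the non-trivial groupings occurs, and the number of values per attribute needed for this is $(1+o(1))\,m/(e\ln m)$. The accuracies themselves are constrained: with $K$ classes they form a mixture of intersections of $K-1$ additive threshold rules. We prove a converse, which loses a factor of two when $K=2$ and becomes exact as $K$ grows. With enough classes, the only constraint is that no grouping beats the unpermuted data. It follows that finding the best grouping requires essentially exhaustive search. On the other hand, among $k$ disjoint splits, the average effect of one split is always $O(\sqrt{(\log K)/k})$, and this is sharp for $K\le2^k$.

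## 1 Introduction

Henelius, Puolamäki and Ukkonen [1] score a partition, or *grouping*, $\mathcal S$ of the attributes as follows. The training data are permuted within each class, with one independent permutation for each group. A classifier is trained on the result and tested on unpermuted data. The permuted data imitate the factorised distribution

$$P^{\mathcal S}(x,c)=P(c)\prod_{B\in\mathcal S}P(x_B\mid c).\tag{1}$$

Their ASTRID method looks for the most accurate grouping with $k$ groups, using $O(m^2)$ evaluations of the score. It is exact if the score is *monotonic*, meaning that it drops whenever a further group of the optimum is broken. The authors note that monotonicity is only an approximation, and report that it works well in practice.

In this paper we ask what can be said without that assumption: **which functions on the groupings are the accuracies of some data distribution?** Three examples show what an answer has to account for.

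**Running Example.** Take three attributes and the following distribution, in units of $1/26$.

| Class | Rows | Mass of each row |
|---|---|---|
| $+$ | $000$ | 1 |
| $+$ | $0aa,\ a0a,\ aa0$ | 4 |
| $-$ | $00b,\ 0b0,\ b00$ | 2 |
| $-$ | $bbb$ | 7 |

The values $a$ and $b$ reveal the class, so only the row $000$ can be misclassified. Under Eq. (1) its odds for $+$ are $(5/4)^3$ with three groups, and $(1/2)(5/4)$ with any two groups. Breaking every interaction thus gives accuracy $1$, while keeping any one pair together gives $25/26$.

**Example 1.** Let $P(+)=1/4$, and divide $m$ binary attributes into two conditionally independent groups of size at least two. Each group is uniform given its parity, which is odd with probability $0.7$ in class $+$ and $0.3$ in class $-$. A broken group carries no information, and one intact group cannot overturn the prior. So the true grouping has accuracy $0.805$, and every other non-trivial grouping has accuracy exactly $0.75$. The score gives a search no guidance.

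**Example 2.** Not everything is possible. With two classes, the log-odds under $12|34$ and $1|2|3|4$ have the same sum as those under $12|3|4$ and $1|2|34$. If the first two groupings classify an item correctly, so does one of the last two. Hence the accuracies satisfy

$$T(12|34)+T(1|2|3|4)-T(12|3|4)-T(1|2|34)\le1 .$$

### 1.1 Contributions

- We show that every ranking of the non-trivial groupings occurs with two classes, for accuracy and for essentially any other loss (Sec. 4.1).
- We determine the number of attribute values needed to obtain every ranking by accuracy, including the leading constant (Sec. 4.2).
- We describe the possible values of the accuracy in terms of threshold rules (Sec. 5).
- We derive a characterisation for many classes, a lower bound for every search method, and a sharp law for the average effect of a split (Sec. 6).

## 2 Related Work

The permutation scheme is the GoldenEye permutation of [2], which extends a test of Ojala and Garriga [3]. The search problem and the monotonicity condition are from [1]; see also [4].

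The closest earlier result, and the model for our question, is the theorem of Cover and Van Campenhout [5]. It says that every ranking of the attribute *subsets* in which supersets do better is the ranking by Bayes error in some two-class problem. Groupings behave differently. No attribute is discarded, and the classifier is optimal for the wrong distribution, so refinement imposes no order. Moreover, superexponentially many groupings are governed by only $2^m$ marginals, which produces constraints such as Example 2.

The Bayes classifier of Eq. (1) is the semi-naïve Bayes classifier [6], and Pazzani [7] searched for its groups greedily by accuracy. It is well known that naïve Bayes can be optimal under dependence [8], and that a better fitting model can classify worse [9]. We know of no earlier description of the accuracies that all groupings can have simultaneously.

Our proofs borrow several standard devices: counting sign patterns [10], random coding, additive secret sharing, and sparsifying a mixture by sampling. Corollary 4 also uses Kane's bounds for intersections of halfspaces [11].

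## 3 Scoring a Single Grouping

We first fix notation, and then show that the large-sample score does not depend on the learner.

### 3.1 Preliminaries

There are $m\ge3$ attributes with finite value sets $\mathcal X_i$, and $K\ge2$ classes with probabilities $\pi_c>0$. Rows lie in $\mathcal X=\prod_i\mathcal X_i$. We write $P_c$ for the distribution of a row in class $c$, and $P_{c,B}$ for its marginal on $B\subseteq[m]$.

Let $\mathcal P$ be the set of groupings, $\top=\{[m]\}$ the trivial grouping, and $\mathcal P^*=\mathcal P\setminus\{\top\}$. Put $b=|\mathcal P^*|$. The asymptotics of the Bell numbers [12] give

$$b^{1/m}=(1+o(1))\,\frac{m}{e\ln m}.\tag{2}$$

The number of partitions of $u$ elements into $j$ groups is denoted by ${u\brace j}$.

**Definition 1.** Let $f_{\mathcal S}(x)$ maximise $P^{\mathcal S}(x,\cdot)$, with ties broken by a fixed order of the classes. The *accuracy function* of $P$ is

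$$T_P(\mathcal S)=\Pr_{(X,C)\sim P}[f_{\mathcal S}(X)=C].$$

Since $f_\top$ is the Bayes classifier, $T_P(\mathcal S)\le T_P(\top)$.

We call $P$ *regular* if it is positive everywhere and its ties are harmless: whenever $c$ and $c'$ both maximise some $P^{\mathcal S}(x,\cdot)$, we have $P(x,c)=P(x,c')$. A tie is a proper algebraic condition, so a generic distribution with given class probabilities is regular.

### 3.2 Training on Permuted Data

A learner is *consistent* if, under i.i.d. sampling from any distribution, its error converges in probability to the Bayes error. Permuted data are not i.i.d., so the following needs a proof.

**Lemma 1.** *Let $D$ consist of $n$ i.i.d. items from a regular $P$, and let $D^{\mathcal S}$ be its GoldenEye permutation. The accuracy under $P$ of any consistent learner trained on $D^{\mathcal S}$ converges in probability to $T_P(\mathcal S)$.*

*Proof.* Let $D'$ be an i.i.d. sample from $P^{\mathcal S}$. With probability tending to one, the learner trained on $D'$ outputs a maximiser of $P^{\mathcal S}(x,\cdot)$ at every $x$, and then has accuracy $T_P(\mathcal S)$. It therefore suffices to show that the likelihood ratio of $D^{\mathcal S}$ to $D'$ is bounded in probability under $D^{\mathcal S}$.

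The label vectors have the same law. Condition on one in which each class has at least $\pi_cn/2$ items. Let $V$ record how often each value of each group occurs in each class. Given $V$, both $D^{\mathcal S}$ and $D'$ are uniform over the datasets with these counts. So the likelihood ratio is $\Pr[V(D)=v]/\Pr[V(D')=v]$.

Put $d=K\sum_{B\in\mathcal S}(|\mathcal X_B|-1)$. The vector $V(D')$ consists of independent multinomials. By Stirling's formula its point probabilities are $O(n^{-d/2})$, and they are at least $c_An^{-d/2}$ within distance $A\sqrt n$ of the mean, where $c_A>0$.

Now write $P_c=\theta P_c^{\mathcal S}+(1-\theta)P'_c$ with $\theta>0$. Except with exponentially small probability, every class of $D$ has $\Omega(n)$ rows drawn from the first component. Conditioning on the other rows gives $\Pr[V(D)=v]=O(n^{-d/2})$ uniformly in $v$. The ratio is thus bounded within $A\sqrt n$ of the mean. Since $V(D)$ has the same mean, Chebyshev's inequality puts it in that region with probability $1-O(A^{-2})$. ∎

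## 4 Prescribing Rankings

In this section there are two classes, $+$ and $-$.

**Problem 1.** *Given a strict ranking of $\mathcal P^*$, find a distribution that induces it, using as few values per attribute as possible.*

### 4.1 Every Ranking Occurs

A *weighting* assigns a real number $w_B(x_B)$ to every non-empty $B\subsetneq[m]$ and every $x_B\in\mathcal X_B$. We write $W(\mathcal S,x)=\sum_{B\in\mathcal S}w_B(x_B)$. The construction behind the running example turns any weighting into log-odds.

**Lemma 2.** *Let $w$ be a weighting and let $Q(x,c)\ge0$ be masses on $\mathcal X\times\{+,-\}$. After adding two values to each attribute, there are a distribution $P$ and a number $Z>0$ such that $P=Q/Z$ on the old rows and, for every $\mathcal S\in\mathcal P^*$:*

1. *the log-odds of $+$ under $P^{\mathcal S}$ at each old row $x$ equal $W(\mathcal S,x)$;*
2. *$P^{\mathcal S}(c\mid x)=1$ for each new item $(x,c)$ of positive probability.*

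*Proof.* Call the new values $*_+$ and $*_-$, and start from $Q$. Visit the non-empty sets $B\subsetneq[m]$ in order of decreasing size. For each $x_B\in\mathcal X_B$ and each class $c$, add positive mass in class $c$ to the row that equals $x_B$ on $B$ and $*_c$ elsewhere. Choose the two amounts so that the total masses of $\{X_B=x_B,C=+\}$ and $\{X_B=x_B,C=-\}$ have ratio $e^{w_B(x_B)}$.

This step affects the unstarred marginal on $B'$ only if $B'\subseteq B$, so it preserves the ratios already set. Finally, equalise the classes by adding mass to the row $(*_c,\dots,*_c)$ in the lighter class $c$, and normalise. This gives the first claim. The second holds because $*_c$ occurs only in class $c$. ∎

A *loss* is a function $\lambda:(0,1]\to[0,\infty)$ of the probability given to the true class. We require only that $\lambda$ is not identically zero and that $\lambda(p)\to\lambda(1)=0$ as $p\to1$. This covers the zero-one, logarithmic and Brier losses.

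**Theorem 1.** *For every loss $\lambda$ and every $t:\mathcal P^*\to(0,\infty)$, there are a two-class distribution with $m+2$ values per attribute and a number $Z>0$ such that*

$$\mathbb E_P\,\lambda\big(P^{\mathcal S}(C\mid X)\big)=t(\mathcal S)/Z\qquad\text{for all }\mathcal S\in\mathcal P^*.$$

*Proof.* Choose $p<1$ with $\lambda(p)>0$, and put $s=\ln\frac p{1-p}$. Let $\mathcal X_i=[m]$. Encode $\mathcal G\in\mathcal P^*$ by the row $x^{\mathcal G}$ whose $i$th entry is the least element of the group containing $i$. Set

$$w_B(x_B)=\frac{|B|}{m}s+\Lambda\,I\big[x_B\ne(\min B,\dots,\min B)\big].$$

Then $W(\mathcal G,x^{\mathcal G})=s$, while $W(\mathcal S,x^{\mathcal G})\ge s+\Lambda$ for $\mathcal S\neq\mathcal G$.

Consider the matrix whose $(\mathcal S,\mathcal G)$ entry is the loss for class $+$ at log-odds $W(\mathcal S,x^{\mathcal G})$. As $\Lambda\to\infty$, it tends to $\lambda(p)$ times the identity. For large $\Lambda$, the vector $t$ is therefore a combination of its columns with positive coefficients. Use these coefficients as the masses $Q(x^{\mathcal G},+)$, set all other masses to zero, and apply Lemma 2. ∎

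For the zero-one loss, with $p<1/2$ and $\Lambda$ large, the matrix is exactly the identity, so $t$ may also have zeros. Hence *any* subset of $\mathcal P^*$ can be the set of non-trivial groupings that classify perfectly.

### 4.2 The Number of Attribute Values

Let $q(m)$ be the least $q$ such that every strict ranking of $\mathcal P^*$ is induced by $T_P$ for a two-class $P$ with at most $q$ values per attribute.

**Theorem 2.** *We have*

$$q(m)=(1+o(1))\,\frac{m}{e\ln m}.$$

*The upper bound is attained by regular distributions.*

By Eq. (2), the upper bound uses only $e^{o(m)}$ rows per grouping. We thus need an almost lossless encoding of groupings as rows, which each group can check from its own entries. We use a checksum to separate similar groupings and a random code to separate dissimilar ones.

Fix $\eta\in(0,1)$, let $m$ be large, and put

$$\ell=\ln m,\qquad u_0=m/\ell^3,\qquad L=\lceil\ell^5\rceil .$$

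Let $q$ be the least even integer that is at least $(1+\eta)^2m/(e\ell)$. For distinct groupings $\mathcal S$ and $\mathcal S'$, the families $\mathcal S\setminus\mathcal S'$ and $\mathcal S'\setminus\mathcal S$ partition the same set $U$. We call the groupings *near* if $|U|\le u_0$, and *far* otherwise.

**Lemma 3.** *There are integers $H(B)\ge0$ and $m_0=O(m/\ell^2)$ such that $H(\mathcal S)=\sum_{B\in\mathcal S}H(B)$ differs on any two near groupings, and $H(\mathcal S)+1<2^{m_0}$ for all $\mathcal S\in\mathcal P^*$.*

*Proof.* Near groupings give at most $\sum_{u\le u_0}m^uu^{2u}$ pairs $(\mathcal S\setminus\mathcal S',\mathcal S'\setminus\mathcal S)$. This is less than $M=\lceil m^{4u_0}\rceil$. Draw the $H(B)$ independently and uniformly from $\{0,\dots,M-1\}$. Each pair has equal sums with probability at most $1/M$, so some draw separates all pairs. Take $m_0=\lceil\log_2(mM)\rceil$. ∎

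A *word* gives attribute $i$ a letter from $[q/2]$ if $i\le m_0$, and from $[q]$ otherwise. A *codebook* assigns to each non-empty $B\subsetneq[m]$ a list of $L$ letter strings on $B$, called its codewords. A grouping *parses* a word $v$ if $v_B$ is a codeword of $B$ for each of its groups $B$.

**Lemma 4.** *For large $m$ there is a codebook in which every $\mathcal S\in\mathcal P^*$ parses a word $v(\mathcal S)$ that is not parsed by any far grouping $\mathcal S'$ with $|\mathcal S'|\ge|\mathcal S|$.*

*Proof.* Draw all codewords independently and uniformly. Fix $\mathcal S$ and condition on the codewords of all sets $B\notin\mathcal S$. For $a\in[L]$, let $v_a$ be the word formed from the $a$th codewords of the groups of $\mathcal S$. The words $v_1,\dots,v_L$ are independent and uniform.

Consider a competitor $\mathcal S'$ with $|U|=u>u_0$ and $|\mathcal S'\setminus\mathcal S|=j$. It parses $v_a$ only if the restriction of $v_a$ to $U$ is one of at most $L^j$ fixed strings. This has probability at most $L^j2^{\min(u,m_0)}q^{-u}$.

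Since $|\mathcal S'|\ge|\mathcal S|$, the set $U$ is a union of at most $j$ groups of $\mathcal S$. The number of choices of $U$ is therefore at most $\sum_{i\le j}m^i/i!\le L^je^{m/L}$. So the probability $p_u$ that some competitor with $|U|=u$ parses $v_a$ satisfies

$$p_u\le e^{m/L}\,2^{\min(u,m_0)}q^{-u}\sum_j{u\brace j}L^{2j}.$$

We use the generating function

$$\sum_u\frac{\rho^u}{u!}\sum_j{u\brace j}y^j=\exp\big(y(e^\rho-1)\big)$$

with $y=L^2$ and $\rho=\ln(m/L^3)$. It bounds the sum over $j$ by $u!\,\rho^{-u}e^{m/L}$. Now $u!\le3m(u/e)^u$. Also $\rho=(1-o(1))\ell$, so $e\rho q\ge(1+\eta)m$. Hence

$$p_u\le 3m\,e^{2m/L}\cdot2^{\min(u,m_0)}(u/m)^u\cdot(1+\eta)^{-u}.$$

The first factor is $e^{o(u_0)}$. The second is at most $1$ if $u\le m/2$, and at most $2^{m_0}=e^{o(u)}$ otherwise. Thus $\sum_{u>u_0}p_u\le(1+\eta)^{-u_0/2}$ for large $m$.

By independence, all $L$ words fail with probability at most $(1+\eta)^{-m\ell^2/2}$. A union bound over the at most $e^{m\ell}$ groupings $\mathcal S$ completes the proof. ∎

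*Proof of Theorem 2.* **Upper bound.** The value of attribute $i$ is a letter, together with a bit $\beta_i$ if $i\le m_0$. Every attribute then has $q$ values. Put $z_i=2^{i-1}\beta_i$ for $i\le m_0$ and $z_i=0$ otherwise, and let $z=\sum_iz_i$. Define

$$w_B(x_B)=H(B)-\sum_{i\in B}z_i+\frac{|B|}{2m}-2^{m_0}I[\text{the letters of }x_B\text{ are not a codeword of }B].$$

The sum $W(\mathcal S',x)$ is never zero. It is positive exactly when $\mathcal S'$ parses the letters of $x$ and $H(\mathcal S')\ge z$. Let $h_x\in\{0,1\}^{\mathcal P^*}$ be the indicator of this event.

For each $\mathcal S$, take the two rows with letters $v(\mathcal S)$ and with $z=H(\mathcal S)$ and $z=H(\mathcal S)+1$. The difference of their vectors $h_x$ indicates the groupings that parse $v(\mathcal S)$ and have checksum $H(\mathcal S)$. It equals $1$ at $\mathcal S$. By Lemmas 3 and 4, it vanishes at every other grouping with at least $|\mathcal S|$ groups. These differences form a triangular system, so the vectors $h_x$ span $\mathbb R^{\mathcal P^*}$.

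Write a function $t$ with the desired ranking as $\sum_x\alpha_xh_x$. Apply Lemma 2 with $Q(x,+)=\max(\alpha_x,0)$ and $Q(x,-)=\max(-\alpha_x,0)$. On $\mathcal P^*$, the accuracy is then a constant plus $t/Z$. No ties occur at items of positive probability, so a small generic perturbation makes $P$ regular and keeps the ranking. Thus $q(m)\le q+2$ for large $m$, and $\eta$ was arbitrary.

**Lower bound.** We use Warren's theorem in the following form [10]: $N\ge d$ real polynomials of degree at most $D$ in $d$ variables have at most $(8eDN/d)^d$ sign patterns in $\{-,0,+\}^N$.

Now let $q=q(m)$. A distribution is described by $d=2q^m$ numbers $P(x,c)$. If $\mathcal S$ has $k$ groups, then $f_{\mathcal S}(x)$ is determined by the sign of

$$\pi_-^{k-1}\prod_{B\in\mathcal S}P(x_B,+)-\pi_+^{k-1}\prod_{B\in\mathcal S}P(x_B,-).$$

These are $bq^m$ polynomials of degree at most $2m$. Hence there are at most $(8emb)^d$ possible families $(f_{\mathcal S})_{\mathcal S\in\mathcal P^*}$.

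Once the family is fixed, each accuracy is linear in $P$. The ranking is then determined by an open region of at most $\binom b2$ hyperplanes in $\mathbb R^d$, and there are at most $b^{2d}$ such regions. Therefore

$$b!\le(8emb^3)^{2q^m}.$$

For large $m$ this gives $q^m\ge b/9$, and Eq. (2) finishes the proof. ∎

## 5 Prescribing Values

The differences in accuracy constructed so far can be tiny, because $Z$ can be large. We now turn to the values themselves.

**Problem 2.** *Given $K$ and $t:\mathcal P\to[0,1]$, find a distribution with $K$ classes such that $T_P=t$.*

**Definition 2.** A *threshold rule* is a function on $\mathcal P^*$ of the form

$$\mathcal S\mapsto I\Big[\sum_{B\in\mathcal S}w(B)>0\Big]$$

with real weights $w(B)$. We denote by $\mathcal H_r$ the convex hull of the products of $r$ threshold rules.

Since $\sum_{B\in\mathcal S}|B|/m=1$, any constant can be absorbed into the weights. So a non-strict inequality defines the same rules, and we may assume that the sum never vanishes.

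Let $\mathcal A_K\subseteq\mathbb R^{\mathcal P}$ be the set of accuracy functions of regular distributions with $K$ equally likely classes. Let $\overline{\mathcal A}_K$ be its closure.

**Theorem 3.**

1. *For every distribution $P$ with $K$ classes, the restriction of $T_P$ to $\mathcal P^*$ lies in $\mathcal H_{K-1}$.*
2. *Let $1\le r<K$, $h\in\mathcal H_r$ and $a\in[0,1]$. Then $\overline{\mathcal A}_K$ contains the function that equals $1$ at $\top$ and*
$$\Big(1-\frac rK\Big)h(\mathcal S)+\frac rK\,a\qquad\text{at }\mathcal S\in\mathcal P^*.$$

We need two lemmas. The first turns approximate solutions into exact ones.

**Lemma 5.** *The set $\overline{\mathcal A}_K$ is convex, and its interior is contained in $\mathcal A_K$.*

*Proof.* Let $P^1,\dots,P^N$, with $N\ge2$, be regular distributions with equally likely classes. Give them disjoint value sets, and let $\nu$ be uniform on the rows that mix values from different components. For positive weights $\alpha_j$ summing to one, put

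$$P_c=(1-\varepsilon)\sum_j\alpha_jP^j_c+\varepsilon\nu .$$

At a mixed row all classes are equally likely. These rows contribute $\varepsilon/K$ to every accuracy, and their ties are harmless.

At a row of component $j$, the number $P^{\mathcal S}(x,c)$ tends to $\alpha_j^{|\mathcal S|}(P^j)^{\mathcal S}(x,c)$ as $\varepsilon\to0$. So for small $\varepsilon$, every maximiser for $P$ is a maximiser for $P^j$. Then $P$ is regular and

$$T_P=(1-\varepsilon)\sum_j\alpha_jT_{P^j}+\varepsilon/K.\tag{3}$$

The required bound on $\varepsilon$ is uniform while the $\alpha_j$ stay bounded away from zero. Letting $\varepsilon\to0$ proves convexity.

An interior point $t$ of $\overline{\mathcal A}_K$ is interior to a simplex with vertices in $\mathcal A_K$. For small $\varepsilon$, the point $(t-\varepsilon/K)/(1-\varepsilon)$ has barycentric coordinates bounded away from zero. Using them in Eq. (3) gives $T_P=t$. ∎

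The second lemma applies when no proper subset of the attributes carries much information about the class. In that case a small change of the distribution can steer all the classifiers $f_{\mathcal S}$ at once.

**Lemma 6.** *Let $Q_1,\dots,Q_K$ be distributions on $\mathcal X$ with $\|Q_{c,B}-Q_{1,B}\|_1\le\delta$ for all $c$ and all $B\subsetneq[m]$. Let $w^1,\dots,w^K$ be weightings with sums $W^1,\dots,W^K$, and let $\varepsilon>0$. After adding one value to each attribute, there is a regular $P$ with equally likely classes such that*

$$\|P_c-Q_c\|_1\le(2K+1)2^m\delta+\varepsilon$$

*and, for all $x\in\mathcal X$ and $\mathcal S\in\mathcal P^*$,*

$$W^c(\mathcal S,x)>W^{c'}(\mathcal S,x)\implies P^{\mathcal S}(x,c)>P^{\mathcal S}(x,c').$$

*Proof.* We first make the proper marginals identical. Call the new value $*$, and let $E_i$ be the operator on signed measures that overwrites coordinate $i$ with $*$. Put

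$$d_c=Q_c-Q_1,\qquad e_c=\prod_{i=1}^m(\mathrm{Id}-E_i)\,d_c-d_c .$$

Up to sign, each term in the expansion of $e_c$ is a proper marginal of $d_c$ padded with stars. Thus $\|e_c\|_1\le2^m\delta$. Summing out coordinate $i$ annihilates $\mathrm{Id}-E_i$, so all proper marginals of $d_c+e_c$ vanish.

Let $\mu$ be uniform on the enlarged space, and set

$$M=\sum_c|e_c|+\frac\varepsilon4\mu,\qquad \tilde Q_c=\frac{Q_c+e_c+M}{1+\|M\|_1}.$$

The $\tilde Q_c$ are positive distributions with common proper marginals $\tilde Q_B$. Moreover,

$$\|\tilde Q_c-Q_c\|_1\le\|e_c\|_1+2\|M\|_1\le(2K+1)2^m\delta+\varepsilon/2 .$$

Next, consider the linear map from a signed measure to its unstarred marginal values $(\nu_B(x_B))_{B\subseteq[m],\,x_B\in\mathcal X_B}$. For one attribute it records the total mass and the mass of each old value, and is a bijection. For $m$ attributes it is a tensor product of such maps, and is again a bijection.

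We may therefore define $P_c$ by prescribing these values. For $B=\emptyset$ and $B=[m]$, keep those of $\tilde Q_c$. For every other $B$, require

$$P_{c,B}(x_B)=\tilde Q_B(x_B)\exp\big(\tau w^c_B(x_B)\big).$$

As $\tau\downarrow0$ we have $P_c\to\tilde Q_c$, so $P_c$ is a positive distribution for small $\tau$. At $x\in\mathcal X$, the number $P^{\mathcal S}(x,c)$ is $\exp(\tau W^c(\mathcal S,x))$ times a positive factor that does not depend on $c$. A further small generic perturbation makes $P$ regular and keeps all strict inequalities. ∎

*Proof of Theorem 3.* For the first part, fix an item $(x,c)$ of positive probability. The classifier $f_{\mathcal S}$ prefers $c$ to $c'$ when

$$\ln\frac{\pi_c}{\pi_{c'}}+\sum_{B\in\mathcal S}\ln\frac{P_{c,B}(x_B)}{P_{c',B}(x_B)}$$

is positive, or non-negative if $c$ wins ties. A term equal to $+\infty$ can be replaced by a large number. Hence $I[f_{\mathcal S}(x)=c]$ is a product of $K-1$ threshold rules. Averaging over the items proves the claim.

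For the second part, Lemma 5 lets us assume that $a\in\{0,1\}$ and

$$h=\prod_{j=1}^rI[V_j>0],\qquad V_j(\mathcal S)=\sum_{B\in\mathcal S}v_j(B),\qquad0<|V_j(\mathcal S)|<1 .$$

Call the classes $1,\dots,r$ *decoys* and the others *ordinary*. Put $v_c=0$ and $V_c=0$ for ordinary $c$. Give each class $y$ a vector $z^y\in\mathbb Z^K$:

- if $y$ is ordinary, $z^y(c)=-2$ for ordinary $c\ne y$, and the other entries are zero;
- if $y$ is a decoy, $z^y(y)=4a-2$, and the other entries are zero.

We share $z^y$ among the attributes. Under $Q_y$, let $X_1,\dots,X_{m-1}$ be independent and uniform on $[N]^K$, and let $X_m=z^y-\sum_{i<m}X_i$.

A marginal that omits attribute $m$ does not depend on $y$. A marginal that omits some $i<m$ depends on $y$ only through $z^y-X_i$. This vector is uniform on a box of side $N$, which moves by at most $4$ in each coordinate as $y$ varies. So Lemma 6 applies with $\delta=8K/N$. We use it with

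$$w^c_B(x_B)=\sum_{i\in B}x_i(c)-v_c(B).$$

On the support of $Q_y$ the shares add up in the same way for every grouping, and

$$W^c(\mathcal S,x)=z^y(c)-V_c(\mathcal S).$$

If $y$ is ordinary, it scores $0$, the other ordinary classes score $-2$, and decoy $j$ scores $-V_j(\mathcal S)$. So $y$ is strictly first if $h(\mathcal S)=1$, and strictly beaten otherwise.

If $y$ is a decoy, all other classes score in $(-1,1)$. The class $y$ scores above $1$ if $a=1$, and below $-1$ if $a=0$.

Let $N\to\infty$ and $\varepsilon\to0$. Then $\|P_y-Q_y\|_1\to0$, and so $T_P(\mathcal S)\to(1-r/K)h(\mathcal S)+ar/K$. Finally, the vectors $z^y$ are distinct, so the $Q_y$ have disjoint supports and $T_P(\top)\to1$. ∎

## 6 Consequences

For $\mathcal G\in\mathcal P^*$, the weights $w(B)=|B|/(2m)-I[B\notin\mathcal G]$ sum to $1/2$ at $\mathcal G$ and to at most $-1/2$ elsewhere. Thus both the indicator $1_{\mathcal G}$ and its complement are threshold rules.

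### 6.1 Many Classes and Two Classes

With enough classes, constraints such as Example 2 disappear.

**Corollary 1.** *Every $t:\mathcal P\to(0,1)$ with $t(\mathcal S)<t(\top)$ for all $\mathcal S\in\mathcal P^*$ lies in $\mathcal A_K$ for all large $K$. The least $K$ for which every $0/1$ function on $\mathcal P^*$ is uniformly within $1/3$ of an accuracy function is $b^{1-o(1)}$.*

*Proof.* The point $t$ is interior to the polytope $\{0\le t(\mathcal S)\le t(\top)\le1\}$. Its vertices are the zero function and the $0/1$ functions with value $1$ at $\top$.

Every $0/1$ function on $\mathcal P^*$ is a product of $b$ threshold rules, and the constant $1/K$ lies in $\mathcal A_K$. By Theorem 3, for $K>b$ every vertex is within $b/K$ of $\overline{\mathcal A}_K$. An interior point stays interior when the vertices move slightly, so Lemma 5 gives the first claim. Taking $K=4b$ gives the upper bound in the second.

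For the lower bound, suppose that $T_P$ is within $1/3$ of a $0/1$ function. Sample $s=\lceil20\ln b\rceil$ products from the mixture given by Theorem 3. By Hoeffding's inequality, their majority disagrees with that function at a given grouping with probability at most $e^{-s/18}<1/b$. So some sample reproduces the function everywhere.

Threshold rules correspond to open regions of $b$ hyperplanes in fewer than $2^m$ dimensions, so there are at most $(b+1)^{2^m}$ of them. Hence $2^b\le(b+1)^{2^mKs}$. Since $2^m=b^{o(1)}$ by Eq. (2), we get $K\ge b^{1-o(1)}$. ∎

With two classes, we obtain a characterisation up to a factor of two.

**Corollary 2.** *On $\mathcal P^*$, every two-class accuracy function lies in $\mathcal H_1$, and $\frac14+\frac12h$ is a limit of such functions for every $h\in\mathcal H_1$. Moreover, $\mathcal A_2$ contains every $t$ with*

$$\sum_{\mathcal S\in\mathcal P^*}\big|t(\mathcal S)-\tfrac12\big|<t(\top)-\tfrac12<\tfrac12 .$$

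*Proof.* The first sentence is Theorem 3 with $r=1$ and $a=1/2$. Taking $(h,a)=(1_{\mathcal G},1)$ and $(1-1_{\mathcal G},0)$ gives the functions that equal $1$ at $\top$ and $\frac12\pm\frac121_{\mathcal G}$ on $\mathcal P^*$. The stated region is the interior of the convex hull of these functions and the constant $1/2$. Apply Lemma 5. ∎

### 6.2 Searching for the Best Grouping

The next result concerns the problem that ASTRID addresses [1, Problem 2].

**Corollary 3.** *Let $2\le k<m$. Suppose that a randomised algorithm makes at most $N$ exact evaluations of $T_P$ and, for every regular two-class $P$, finds a most accurate grouping with $k$ groups with probability at least $1/2$. Then*

$$N\ge\frac12{m\brace k}-1 .$$

*This holds even under the promise that the optimum has accuracy $0.98$ and every other non-trivial grouping has accuracy exactly $0.5$.*

*Proof.* Corollary 2 gives such a distribution for every choice of the optimum $\mathcal G$, always with $T_P(\top)=0.99$. Fix the algorithm's random bits, and run it for at most $N$ evaluations with the answers $0.99$ at $\top$ and $0.5$ elsewhere. It can succeed for $\mathcal G$ only if this run evaluates or outputs $\mathcal G$. That covers at most $N+1$ of the ${m\brace k}$ choices. Now average over $\mathcal G$ and the random bits. ∎

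### 6.3 The Average Effect of a Split

Some regularity does hold for every distribution. Fix a grouping with $k\ge2$ groups, and a split of each group into two non-empty parts. For $\sigma\in\{0,1\}^k$, let $\mathcal S_\sigma$ apply the splits with $\sigma_j=1$. Let $\sigma$ be uniform, let $\sigma'$ differ from it in one uniformly chosen coordinate, and put

$$\Delta(P)=\mathbb E\,\big|T_P(\mathcal S_\sigma)-T_P(\mathcal S_{\sigma'})\big| .$$

**Corollary 4.** *Over all distributions with $K$ classes, and with absolute constants,*

$$\sup_P\Delta(P)=\Theta\Big(\min\Big\{1,\sqrt{\tfrac{\log K}{k}}\Big\}\Big).$$

*Proof.* On the groupings $\mathcal S_\sigma$, the threshold rules are exactly the halfspaces in $\sigma$. Kane [11, Theorems 1 and 2] proved that, for $r\ge2$, the indicator of an intersection of $r$ halfspaces differs at $\sigma$ and $\sigma'$ with probability $O(\sqrt{(\log r)/k})$. He also proved that this order is attained when $r\le2^k$.

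Since $\Delta$ is convex in $T_P$, the first part of Theorem 3 gives the upper bound. For the lower bound, use the second part with $r=\lfloor K/2\rfloor$, so that $1-r/K\ge1/2$. Take $h$ to be Kane's example with $\min(r,2^k)$ halfspaces, or the majority function if $r=1$. ∎

## 7 Discussion and Conclusion

Monotonicity is an assumption about the data. On the regular distributions constructed here, no consistent learner restores it in large samples, and Theorem 1 shows that changing the loss does not constrain the ranking either. What survives for all distributions is the threshold structure of Theorem 3. It limits the average effect of a split when there are few classes, but it does not help to locate the best grouping.

These are worst-case, large-sample results, and they do not contradict the experiments in [1]. The differences in Sec. 4 can be very small. The distributions in Sec. 5 have large value sets and weak marginal signals, so the limit in Lemma 1 may be approached slowly. They also need not factorise over any non-trivial grouping, although Example 1 shows that exponential search can be needed even for binary data that do factorise.

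For a fixed number of classes we have not determined the set of accuracy functions exactly. In particular, closing the factor of two in Corollary 2 remains open.

## References

[1] A. Henelius, K. Puolamäki and A. Ukkonen. Finding statistically significant attribute interactions. arXiv:1612.07597, 2016.

[2] A. Henelius, K. Puolamäki, H. Boström, L. Asker and P. Papapetrou. A peek into the black box: exploring classifiers by randomization. *Data Mining and Knowledge Discovery*, 28, 2014.

[3] M. Ojala and G. C. Garriga. Permutation tests for studying classifier performance. *Journal of Machine Learning Research*, 11, 2010.

[4] A. Henelius, K. Puolamäki and A. Ukkonen. Interpreting classifiers through attribute interactions in datasets. arXiv:1707.07576, 2017.

[5] T. M. Cover and J. M. Van Campenhout. On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics*, 7(9), 1977.

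[6] I. Kononenko. Semi-naive Bayesian classifier. In *European Working Session on Learning*, 1991.

[7] M. J. Pazzani. Searching for dependencies in Bayesian classifiers. In *Learning from Data: Artificial Intelligence and Statistics V*, 1996.

[8] P. Domingos and M. Pazzani. On the optimality of the simple Bayesian classifier under zero-one loss. *Machine Learning*, 29:103–130, 1997.

[9] N. Friedman, D. Geiger and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29:131–163, 1997.

[10] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968. For the form that allows zero signs, see N. Alon, Tools from higher algebra, in *Handbook of Combinatorics*, 1995.

[11] D. M. Kane. The average sensitivity of an intersection of half spaces. In *STOC*, 2014. arXiv:1309.2987.

[12] N. G. de Bruijn. *Asymptotic Methods in Analysis*, Chapter 6. North-Holland, 1958.
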